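# Unbounded Trading with XOS Buyers: Bids Match One-Way Trading, Posted Bundle Prices Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has $m$ distinct items, one copy of each, and buyers with private valuations for bundles arrive online. An adversary fixes the sequence in advance, and the seller's expected revenue is compared with the optimal welfare. The seller knows a lower bound on the average value of an optimally allocated item, but no upper bound on values. Let $r^*$ be the highest value of a single item divided by this lower bound. With one item this is unbounded one-way trading, where a non-decreasing ratio $O(g(r^*))$ is attainable exactly when $\sum_k 1/g(2^k)$ converges.

We show that, for XOS buyers, a universally truthful mechanism that collects bids attains the same ratios for every $m$. For subadditive buyers, a mechanism that is truthful in expectation attains $O(\log r^*(\log\log r^*)^{2+\epsilon})$. When the optimal welfare is known within a factor of two, the ratios become $O(\log m)$ and $O(\log m\log\log m)$, improving on the published $O(\log^2 m)$. We also prove that a seller who observes only purchases cannot do as well, even with arbitrary adaptive prices on all bundles (but no lotteries). For XOS or subadditive buyers, such a seller can attain $O(g(r^*))$ for all $m$ exactly when $\sum_k k/(g(2^k)\log k)$ converges. In particular, he cannot attain $O(\log^2 r^*)$.

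## 1 Introduction

In *one-way trading*, each buyer announces a price and the seller decides how much to sell. In *pricing*, the seller announces the price and the buyer decides. For a single product the difference does not matter, since selling a fraction at each new record price is equivalent to posting one random price. This paper asks what happens when there are many products and buyers choose among bundles. Do the guarantees of one-way trading survive, and does the seller now need to hear from the buyers?

More formally, the items are $[m]=\{1,\dots,m\}$. Buyer $i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$ and maximizes value minus payment. The valuation is *subadditive* if $v_i(S\cup T)\le v_i(S)+v_i(T)$. It is *XOS* if it is a maximum of non-negative additive functions, which implies subadditivity. The sequence of buyers is fixed before the seller tosses any coins, and sales are final. Let $\mathrm{OPT}$ be the maximum of $\sum_i v_i(O_i)$ over disjoint sets $O_i$. This is the revenue of an offline seller who knows all valuations.

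The seller needs a unit of money, which plays the role of the first price in one-way trading. We call a sequence *normalized* if $\mathrm{OPT}>0$ and some optimal allocation satisfies $\sum_i|O_i|\le \mathrm{OPT}$. This holds if $\mathrm{OPT}\ge m$. It also holds for XOS buyers whose non-zero coefficients are all at least 1, unless $\mathrm{OPT}=0$. The seller does not know
$$r^*=\max_{i,j}v_i(\{j\}).$$
A non-decreasing function $g:[1,\infty)\to[1,\infty)$ is *attainable* if there is a constant $C$ such that, for every $m$, some mechanism has expected revenue at least $\mathrm{OPT}/(Cg(r^*))$ on all normalized sequences. Logarithms are to base 2.

We compare two kinds of seller.

- In a *bidding mechanism*, each buyer reports her valuation on arrival. It is *universally truthful* if honest reporting is optimal and gives non-negative utility for every outcome of the coins. It is *truthful in expectation* if this holds for expected utility.
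- In a *posted-menu mechanism*, the seller gives each bundle $S$ of unsold items a price $P(S)\in[0,\infty]$, with $P(\emptyset)=0$. The buyer takes a best bundle, breaking ties by an order that depends only on the menu. The seller sees only that bundle. Menus may be random and may depend on all earlier purchases.

**Previous results.**
El-Yaniv *et al.* [11] showed that the competitive ratio of one-way trading is logarithmic in a known price range. For unbounded prices, Chin *et al.* [8] attained $\log r^*\log^{(2)}r^*\cdots(\log^{(i)}r^*)^{1+\epsilon}$ for every fixed $i$ and $\epsilon>0$, and ruled out $\epsilon=0$. Here $\log^{(i)}$ is the $i$-fold logarithm. The criterion behind these bounds, found in exact integral form by Dawid *et al.* [9], is
$$\sum_{k\ge0}\frac1{g(2^k)}<\infty. \tag{1}$$

For subadditive buyers, with $\mathrm{OPT}$ known up to a constant factor, Balcan, Blum and Mansour [3] obtained the ratio $2^{O(\sqrt{\log m\log\log m})}$ from a single random price. Chakraborty, Huang and Khanna [7] obtained $O(\log^2m)$ by changing the price between buyers. They proved a lower bound of $\Omega((\log m/\log\log m)^2)$ for sellers who price all items equally. Theirs is the best published guarantee we know for any truthful mechanism in this setting.

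Logarithmic ratios are known when each item has logarithmically many copies, through reductions from revenue to welfare [2, 4, 5]. For welfare itself much better ratios are known, offline or in random order [1, 12, 16], but those results do not bound revenue.

**Our Contribution.**
All the following statements concern normalized sequences.

1. For XOS buyers, $g$ is attainable by universally truthful mechanisms if and only if (1) holds (Theorem 1). Up to a constant factor, selling any number of items is no harder than one-way trading.
2. For subadditive buyers, if $g$ satisfies (1), then $g(r)\,g(\log 2r)$ is attainable by mechanisms that are truthful in expectation (Theorem 2). We do not know whether the second factor can be removed.
3. For XOS or subadditive buyers, $g$ is attainable by posted menus if and only if
$$\sum_{k\ge2}\frac{k}{g(2^k)\log k}<\infty \tag{2}$$
(Theorem 3). Thus $\log^2r^*(\log^{(3)}r^*)^{1+\epsilon}$ is attainable, while $\log^2r^*\log^{(3)}r^*$ is not.

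Corollary 1 gives the corresponding bounds when $\mathrm{OPT}$ is approximately known, as in [3, 7].

The mechanism of Theorem 1 charges ordinary item prices. Its only advantage is that it learns what a buyer would have bought at other prices. Theorem 3 shows that no pricing of bundles makes up for the lack of this information. Its key step shows that a menu rejected by an additive buyer is, on a sparse random set of items, at least as expensive as certain item prices.

## 2 Upper bound

Fix a normalized sequence of subadditive buyers and an optimal allocation $(O_i)$ whose union $O$ has $|O|\le\mathrm{OPT}$. Then $r^*\ge1$, and we put $\ell=\lfloor\log r^*\rfloor$. An item adds at most $r^*$ to any bundle, so nobody demands it at a higher price. We write $S_i$ for the set sold before buyer $i$, and $z(T)=\sum_{j\in T}z_j$ for a vector $z$.

A *weight sequence* is a positive non-increasing sequence $w_0,w_1,\dots$ with sum at most 1. Under (1) we can take $w_k$ proportional to $1/g(2^k)$. Put $q_k=w_{\lfloor k/8\rfloor}/16$ and $q=w_\ell/16$. Then
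$$\sum_k q_k\le\tfrac12,\qquad q_k\ge q\quad\text{for }k\le8\ell+7 .$$

The following observation, a form of the single-buyer argument of [3], converts utility into revenue.

**Lemma 1.** *Suppose a buyer chooses among options $o$ with value $v(o)$ and price $\lambda c(o)$. Let $U(\lambda)$ be her maximum utility and $\mathrm{pay}(\lambda)$ the price of any best option. If $U(2^K)=0$, then $U(1)\le\sum_{k=0}^{K-1}\mathrm{pay}(2^k)$.*

*Proof.* She can keep her choice when $\lambda$ doubles, so $U(2\lambda)\ge U(\lambda)-\mathrm{pay}(\lambda)$. Sum over $\lambda=1,2,\dots,2^{K-1}$. □

There are two natural sources of a logarithmic loss.

- To keep items for later buyers, the seller can double the price of each demanded item but carry out the sale only with probability about $1/\ell$. This idea is due to Krysta and Vöcking [12].
- To use Lemma 1, he must guess one of about $\ell$ multipliers.

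Algorithm 1 lets a single random choice serve both purposes. It then raises prices for the demand at *every* multiplier, including those not chosen. This is where it needs bids.

**Algorithm 1: Selling with bids**

> Give each item $j$ a level $d_j=0$. Its base price is always $\pi_j=2^{d_j}/8$.
> When a buyer arrives:
> 1. Let $d=\max_jd_j$. For each $k\ge0$, use her bid to find a best set $T_k$ of unsold items at prices $2^k\pi$.
> 2. Choose $k$ with probability $q_{d+k}$ and sell $T_k$ at those prices. With the remaining probability, sell nothing.
> 3. For each $j\in\bigcup_kT_k$, increase $d_j$ by $1+\max\{k:j\in T_k\}$.

**Theorem 1.** *Algorithm 1 is universally truthful. On normalized sequences of XOS buyers, its expected revenue is at least $w_\ell\mathrm{OPT}/128$. A function $g$ is attainable for XOS buyers by universally truthful mechanisms if and only if it satisfies (1).*

*Proof.* The prices a buyer faces do not depend on her bid, and she receives a best set at those prices. Hence the mechanism is universally truthful.

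If $j\in T_k$, then $2^{d_j+k}/8\le r^*$, so $d_j+k\le\ell+3$. Thus $d\le\ell+4$ throughout, and each non-empty $T_k$ is chosen with probability at least $q_{2\ell+7}\ge q$. Let $Y$ be the sum of $2^k\pi(T_k)$ over all buyers and all $k$. The expected revenue is at least $q\,\mathbb EY$.

Fix an item $j$. Given the past, the current buyer receives it with probability at most $\sum_{k:j\in T_k}q_{d_j+k}$. By Step 3, no index $d_j+k$ occurs twice in these sums during a run. So $j$ is ever sold with probability at most $1/2$.

The final base price $\bar\pi_j$ is either $1/8$ or twice a price $2^k\pi_j$ counted in $Y$. Hence $\bar\pi(O)\le|O|/8+2Y$. By Lemma 1, $Y$ is at least the sum of the buyers' utilities at base prices. Buyer $i$ could take $O_i\setminus S_i$, so
$$Y\ge\sum_iv_i(O_i\setminus S_i)-|O|/8-2Y .$$
Using an additive function that attains $v_i(O_i)$, we get $\mathbb E\,v_i(O_i\setminus S_i)\ge v_i(O_i)/2$. Therefore $\mathbb EY\ge\mathrm{OPT}/8$. This proves the revenue bound and the sufficiency of (1).

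Necessity is the known one-item argument. Send buyers with values $1,2,4,\dots$, and let $s_i$ be the probability of selling to the one with value $2^i$. The sequence may stop at any point, so $1/(Cg(2^k))\le\sum_{i\le k}s_i2^{i-k}$ for every $k$. The right sides sum to at most 2. □

Now we consider subadditive buyers. For them, keeping each item with probability $1/2$ need not preserve a constant fraction of the value. We therefore sell each item with probability at most a small $\delta$. We treat this probability as a divisible product and sell it along a one-way trading price curve. The choice of $\delta$ by repeated squaring is adapted from Dütting, Kesselheim and Lucier [10].

Let $\Phi$ be the piecewise linear function on $[0,\sum_kq_k)$ with $\Phi(q_0+\dots+q_{k-1})=2^k/8$ for $k\ge0$. On the piece of length $q_k$ we have $\Phi'\le\Phi/q_k$. Hence
$$\Phi(y)-\tfrac18\le\frac1q\int_0^y\Phi\qquad\text{whenever }\Phi(y)\le r^*. \tag{3}$$
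Let $w'$ be a second weight sequence, and define $q'_k$ from it as before.

**Algorithm 2: Selling lotteries**

> Choose $t\ge0$ with probability $q'_t$; with the remaining probability, sell nothing. Put $\delta=\delta_t=2^{-2^t}$ and $y_j=0$ for all $j$.
> When a buyer arrives:
> 1. Choose $\lambda=2^k$ with probability $q_k$ for $k\ge1$, and $\lambda=1$ otherwise.
> 2. Offer every lottery $\mu$ over sets of unsold items at price $\lambda c(\mu)$. Here $c(\mu)=\delta\sum_j\int_{y_j}^{y_j+\mu_j/\delta}\Phi$, and $\mu_j$ is the probability of receiving $j$. Lotteries that leave the domain of $\Phi$ are excluded.
> 3. Sell her a best lottery $\mu$, draw her bundle from it, and increase each $y_j$ by $\mu_j/\delta$.

**Theorem 2.** *Algorithm 2 is truthful in expectation. On normalized sequences of subadditive buyers, its expected revenue is at least $w_\ell w'_{\ell'}\mathrm{OPT}/3072$, where $\ell'=\lfloor\log(\ell+1)\rfloor$. In particular, if $g$ satisfies (1), it attains $g(r)\,g(\log2r)$.*

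*Proof.* A lottery that raises $\Phi(y_j)$ above $r^*$ is strictly improved by deleting $j$ with a suitable probability. So the buyer optimizes over a compact set, a best lottery exists, and $\Phi(y_j)\le r^*$ throughout. Her offer does not depend on her bid, which gives truthfulness in expectation.

Fix $t$, and let $R_t$ be the expected revenue given $t$. Write $\bar y_j$ for the final value of $y_j$, and $\bar\pi_j=\Phi(\bar y_j)$. Item $j$ is sold with probability $\delta\,\mathbb E\bar y_j\le\delta$. Let $u_i$ be the utility buyer $i$ would obtain with $\lambda=1$. Lemma 1 with $K=\ell+4$, and inequality (3), give
$$\sum_i\mathbb Eu_i\le R_t/q,\qquad \delta\sum_j\mathbb E\left(\bar\pi_j-\tfrac18\right)\le R_t/q. \tag{4}$$

Let $\mu$ be the choice of buyer $i$ when $\lambda=1$, and put $\pi^i_j=\Phi(y_j+\mu_j/\delta)$. Moving $\mu$ slightly towards a fixed set $T$ of unsold items cannot increase her utility. Differentiating gives
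$$v_i(T)-\pi^i(T)\le\mathbb E_\mu v_i-\sum_j\mu_j\pi^i_j\le u_i, \tag{5}$$
where the last step uses $c(\mu)\le\sum_j\mu_j\pi^i_j$. Since $\lambda=1$ has probability at least $1/2$ given the past, we also have $\mathbb E(\pi^i_j-\frac18)\le2\,\mathbb E(\bar\pi_j-\frac18)$.

Let $F_i(\delta)$ be the largest expected value, to buyer $i$, of a random subset of $O_i$ that contains each item with probability at most $\delta$. Put $F=\sum_iF_i$. Draw a set $T_i$ attaining $F_i(\delta)$, independently of the run. Each item lies in $T_i\cap S_i$ with probability at most $\delta^2$, so subadditivity gives
$$\mathbb E\,v_i(T_i\setminus S_i)\ge F_i(\delta)-F_i(\delta^2).$$
Also $\mathbb E\,\pi^i(T_i)\le\delta\,\mathbb E\,\pi^i(O_i)$. Apply (5) to $T_i\setminus S_i$, sum over $i$, and use (4). Since the $O_i$ are disjoint,
$$3R_t/q\ge F(\delta_t)-F(\delta_{t+1})-\delta_t\mathrm{OPT}/8 .$$

Now sum over $t=0,\dots,\ell'+1$. We have $F(\delta_0)\ge\mathrm{OPT}/2$ and $\sum_t\delta_t<1$. Since $2^{\ell'+2}\ge\ell+4$, we also have $F(\delta_{\ell'+2})\le\delta_{\ell'+2}\,r^*|O|\le\mathrm{OPT}/8$. Thus these $R_t$ sum to at least $q\,\mathrm{OPT}/12$. Each of these $t$ is chosen with probability at least $w'_{\ell'}/16$, which proves the bound.

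For the last claim, take $w_k=w'_k$ proportional to $1/g(2^k)$ and note that $2^{\ell'}\le\log2r^*$. □

Finally we consider a seller without bids. The strategy of [7], with a random choice of range and a sharper analysis, will match our lower bound.

Let $L_s\ge2$ be a geometric sequence of integers with ratio at least 2. Since $g$ is monotone, grouping the terms with $L_s\le k<L_{s+1}$ shows that (2) is equivalent to
$$\sum_s\frac{L_s^2}{g(2^{L_s})\log L_s}<\infty. \tag{6}$$

**Lemma 2.** *If $g$ satisfies (2), it is attainable for subadditive buyers by posting item prices.*

*Proof.* First suppose we are given $L=2^s>\ell$ with $s\ge1$. Put $p_k=2^k/(2L)$, so that $p_{2L}>r^*$. Choose $a$ uniformly from $\{0,\dots,2L-1\}$. For each buyer, choose $k$ uniformly from $\{a,\dots,2L-1\}$ and price every item at $p_k$.

Given $a$, let $R_a$ be the expected revenue and $S$ the set finally sold. Let $u_i$ be the utility buyer $i$ would obtain at price $p_a$. Then $R_a\ge p_a\mathbb E|S|$, and Lemma 1 gives $2LR_a\ge\sum_i\mathbb Eu_i$.

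Put $V_i(k)=\max_{T\subseteq O_i}(v_i(T)-p_k|T|)$ and $V=\sum_iV_i$. If $T$ attains $V_i(a)$, then buyer $i$ could take $T\setminus S$, so
$$u_i\ge V_i(a)-v_i(T\cap S)\ge V_i(a)-V_i(a+s)-Lp_a|O_i\cap S| .$$
Hence $3LR_a\ge V(a)-V(a+s)$. We have $V(k)=0$ for $k\ge2L$, and $V(k)\ge\frac34\mathrm{OPT}$ for $k<s$. Averaging over $a$ therefore gives revenue at least $s\,\mathrm{OPT}/(8L^2)$.

When $\ell$ is unknown, choose $s\ge1$ with probability proportional to $4^s/(sG_s)$. Here $G_1=g(1)$, and $G_s=g(2^{2^{s-1}})$ for $s\ge2$. These numbers have a finite sum by (6). The least $s\ge1$ with $2^s>\ell$ has $G_s\le g(r^*)$, so it contributes $\Omega(\mathrm{OPT}/g(r^*))$. □

## 3 Lower bound

In this section we show that (2) is necessary for every posted-menu mechanism.

Each item has a hidden height that determines its value. Almost all buyers are *hunters*, who take any item priced far below its value. A few are *collectors*, who would pay the full value. Because of the hunters, only about a $(\log L)/L$ fraction of the value is both available and affordable at any time, where $L$ is the number of value scales. Each collector also has an alternative that she prefers to this fraction. Its value is hidden among $L$ scales, which costs the seller another factor $L$. Lastly, earning even this much uses up items that would be needed if values rose further.

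The heights $x_1,\dots,x_m$ are independent, with $\Pr[x_j\ge k]=2^{-k}$ for integers $k\ge0$. They are drawn once and shared by all phases. We write $z_A$ for the vector $z$ with its coordinates outside $A$ set to zero. Throughout, $L$ is an integer that is at least a large absolute constant $L_0$.

**Algorithm 3: One phase of the adversary**

> Put $B=2^L$, $\Lambda=16\log L$, $b=\Lambda B^2$ and $\eta=1/(LB^{11})$. Assume $m\ge B^{80}$. Define
> $$c_j=\mathbf 1[x_j\ge L],\qquad a_j=c_j2^{\min(x_j,2L)},\qquad h_j=\begin{cases}a_j/L^3&\text{if }x_j<5L,\\ B^4&\text{otherwise.}\end{cases}$$
> Send $n=mB^6$ buyers, whose types are independent of each other and of the heights.
> 1. For $k=1,\dots,L$, with probability $\eta2^{-k}$ the buyer is a collector of rank $k$. Her type includes two independent random sets $A$ and $D$. Each item lies in $A$ with probability $2^kB^5/m$ and in $D$ with probability $B^4/m$, independently. Her valuation is $\max\{a(S\cap A),\,2^kb\,c(S\cap D)\}$.
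> 2. Otherwise she is a hunter, with valuation $h(S)$.

We will repeatedly use the identity
$$n\eta L=m/B^5. \tag{7}$$
At each step, a given item lies in a collector's set $A$ with probability $\eta LB^5/m=1/n$. So it lies in at least one such set with probability above $1/2$. Since $\mathbb Ea_j=L/2+1$, the buyers of the phase have
$$\mathbb E\,\mathrm{OPT}\ge mL/4. \tag{8}$$

Fix the seller's coins; we average over them at the end. The phase under study may follow other phases, whose valuations may be scaled by positive constants. The *history* $\mathcal H$ at time $t$ consists of the earlier buyers' types, their purchases, and the heights of the sold items. It determines the current menu $P$ and the set $R$ of unsold items. A set of vectors is *down-closed* if it is closed under decreasing coordinates.

**Lemma 3.** *With the types fixed, lowering the heights of items in $R$ does not change the history.*

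*Proof.* The value of a bundle is a non-decreasing function of the heights of its own items. Each purchased bundle avoids $R$, so it keeps its value, while no other bundle gains value. By induction, all menus and choices stay the same. □

The next lemma lets us compare an arbitrary menu with item prices. Its entropy step is the pinning argument of Montanari [13] and of Raghavendra and Tan [15].

**Lemma 4.** *Let $h$ be any random vector in $\Sigma^m$, where $\Sigma\subset[0,\infty)$ has at most $B$ elements. Let $J_1,J_2,\dots$ be uniform items, independent of each other and of $h$. For $u\ge0$, put $\mathcal P_u=(J_i,h_{J_i})_{i\le u}$ and*
$$\tau_j=\max\{y\in\Sigma:\Pr[h_j\ge y\mid\mathcal P_u]\ge B^{-12}\}.$$
*There is $u\le4B^{61}$, depending only on the law of $h$, with the following property. Let $\mathcal D\subseteq[0,\infty)^m$ be down-closed. Let $A$ contain each item with probability $p\le B^6/m$, independently of everything else. Then*
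$$\Pr[\tau_A\notin\mathcal D]\le\Pr[h\notin\mathcal D]+2B^{-6}.$$

*Proof.* The pairs $(J_i,h_{J_i})$ are exchangeable. Hence the conditional entropy $e_u=H(h_{J_{u+1}}\mid J_{u+1},\mathcal P_u)$, measured in nats, is non-increasing in $u$. It lies in $[0,B]$.

Put $N=2B^{24}$. Among the first $2B^{37}$ multiples of $N$, starting at zero, some $u$ has $e_u-e_{u+N}\le B^{-36}/2$. Let $\nu$ be the law of the next pair given $\mathcal P_u$. By the chain rule, the conditional law of the next $N$ pairs has expected relative entropy
$$\sum_{i=0}^{N-1}(e_u-e_{u+i})\le B^{-12}$$
with respect to $\nu^{\otimes N}$. By Pinsker's and Jensen's inequalities, the expected total variation distance is at most $B^{-6}$.

Call a list of pairs *consistent* if some $z\in\mathcal D$ has $z_j\ge y$ for every pair $(j,y)$ in the list. The true list is consistent whenever $h\in\mathcal D$. So $N$ independent samples from $\nu$ are inconsistent with probability at most $\Pr[h\notin\mathcal D]+B^{-6}$.

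Extend these samples to an infinite independent sequence. Discard a sample $(j,y)$ if $y<\tau_j$. Otherwise keep it with probability $B^{-12}/\Pr[h_j\ge\tau_j\mid\mathcal P_u]$. Each sample is then kept with probability $B^{-12}$, and the kept items are independent and uniform.

Let $M$ be an independent Poisson variable with mean $-m\ln(1-p)\le2B^6$. Given $\mathcal P_u$, the items of the first $M$ kept samples form a set with the law of $A$. By Markov's inequality, they occur within the first $N$ samples except with probability $2B^{18}/N=B^{-6}$. If they do, and those $N$ samples are consistent, then $\tau_A\in\mathcal D$. □

At time $t$, apply Lemma 4 to the law of the hunters' vector $h$ given $\mathcal H$. This gives a vector $\tau$ and a set $\Pi=\{J_1,\dots,J_u\}$ of *pinned* items, both used only in the analysis. By the definition of $\tau$,
$$\Pr[h_j>\tau_j]\le B^{-12}. \tag{9}$$
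Call $j$ *exposed* if $j\in R\setminus\Pi$ and $\tau_j<B^4$.

We next show that the seller has a limited budget of exposure. Fix the types and all heights except $x_j$. By Lemma 3, there is a threshold $\theta_j(t)\in\{-1,0,1,\dots,\infty\}$ such that $j$ is unsold at time $t$ exactly when $x_j\le\theta_j(t)$. It does not depend on $x_j$ and is non-increasing in $t$. The *cost* of the phase is
$$W=\frac1m\sum_j\Pr[\,L\le\theta_j(t)<5L\text{ for some }t\text{ in the phase}\,].$$

**Lemma 5.** *At every time in the phase, the set $X$ of exposed items satisfies $\mathbb E\,c(X)\le(m/B)(W+2B^{-7})$.*

*Proof.* By Lemma 3, all values $x_j\le\theta_j(t)$ give the same history, and hence the same $\Pi$. If $j\notin\Pi$, they also give the same $\tau$. So the event $j\in X$ has the form $\{x_j\le\theta_j(t)\}\cap E_j$, where $E_j$ is determined by the random variables other than $x_j$.

If $j\in X$ and $x_j=5L$, then $h_j>\tau_j$. Since $\Pr[x_j=5L]=B^{-5}/2$, inequality (9) gives $\Pr[\theta_j(t)\ge5L,\ E_j]\le2B^{-7}$. Therefore
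$$\Pr[j\in X\mid c_j=1]\le\Pr[\theta_j(t)\ge L,\ E_j]\le\Pr[L\le\theta_j(t)<5L]+2B^{-7}.$$
Multiply by $\Pr[c_j=1]=1/B$ and sum over $j$. □

We need two standard facts about independent real random variables [6]. By Harris's inequality, conditioning on a down-closed event cannot increase the mean of a bounded non-decreasing function. By the Efron–Stein inequality, a function that is 1-Lipschitz in each coordinate has variance at most the sum of the coordinates' variances.

**Lemma 6.** *The expected revenue during the phase is at most*
$$m\left(\frac{32W\log L}{L}+\frac2{L^2}\right).$$

*Proof.* The hunters pay at most $h([m])$ in total. Its mean is at most $m((L/2+1)/L^3+1/B)\le m/L^2$. It remains to bound what the collectors pay.

At time $t$, define
$$\varphi(z)=\max_{S\subseteq R}\bigl(z(S)-P(S)\bigr).$$
This function is convex, non-decreasing and 1-Lipschitz in each coordinate. It ignores sold items, and $\varphi(0)=0$.

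Let $\beta_t=\Pr[\varphi(h)>0]$. The next buyer is a hunter with probability at least $1/2$, independently of the past and the heights. If $\varphi(h)>0$, that hunter removes an item. Hence $\sum_t\beta_t\le2m$, and the average of $\beta_t$ over the phase is at most $2B^{-6}$.

Consider a collector of rank $k$ at time $t$, and put $z^k=2^kb\,c_D$. Call her *typical* if both of the following hold:

- (i) $\varphi(\tau_A)=0$, $A\cap\Pi=\emptyset$, and $h_j\le\tau_j$ for all $j\in A$;
- (ii) $\varphi(\tau_D)=0$ and $D\cap\Pi=\emptyset$.

Let $S$ be the bundle she buys. We distinguish three cases.

*Case 1: she is not typical.* Apply Lemma 4 to $A$ and to $D$, with $\mathcal D=\{z:\varphi(z)=0\}$. Together with (9) and $|\Pi|\le4B^{61}$, it bounds the probability of this case by $2\beta_t+6B^{-6}$.

She pays at most $B^2|A|+2^kb|D|$, whose root mean square is at most $4\cdot2^kB^7$. By the Cauchy–Schwarz and Jensen inequalities, the total over all times and ranks is at most
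$$n\eta L\cdot4B^7\sqrt{10B^{-6}}\le13m/B .$$

*Case 2: she is typical, and her value for $S$ is $a(S\cap A)$.* Her utility $U=a(S\cap A)-P(S)$ is at least $\varphi(z^k)\ge0$. Since $\varphi(2a_A)\ge2U+P(S)$, we obtain
$$P(S)\le\varphi(2a_A)-\varphi(z^k).$$
For $j\in R\setminus\Pi$, put
$$\psi_j=4\min(a_j,L^3\tau_j)\,\mathbf 1[4a_j>\tau_j],$$
and put $\psi_j=0$ otherwise. For $j\in A\cap R$, condition (i) gives $a_j\le L^3h_j\le L^3\tau_j$, so $4a_j\le\tau_j+\psi_j$. By convexity, $\varphi(2a_A)\le\frac12\varphi(\tau_A)+\frac12\varphi(\psi_A)\le\varphi(\psi_A)$. She therefore pays at most
$$\bigl(\varphi(\psi_A)-\varphi(z^k)\bigr)^+. \tag{10}$$

We bound the mean of (10) without conditioning on typicality. Condition instead on $\mathcal H$, on $J_1,\dots,J_u$ and their heights, and on the whole vector $c$. This fixes $\varphi$ and $\tau$. By Lemma 3, the heights in $R\setminus\Pi$ follow their original product law given $c$, conditioned on a down-closed event. For fixed $A$ and $D$, expression (10) is non-decreasing in these heights. By Harris's inequality, we may drop the down-closed conditioning. The coordinates of $\psi_A$ are then independent.

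Under the original law, $\Pr[a_j\ge y\mid c_j=1]\le B/y$ for all $y>0$. There are at most $3\log L+3$ powers of two in $(\tau_j/4,L^3\tau_j]$. Each contributes at most $4B$ to the mean of $\psi_j$, and so does the whole range $a_j>L^3\tau_j$. Hence $\mathbb E\psi_j\le\Lambda Bc_j$.

Thus coordinate $j$ of $\psi_A$ lies in $[0,2^kb]$, and its mean is at most
$$\Lambda Bc_j\cdot2^kB^5/m=2^kb\,c_jB^4/m=\mathbb Ez^k_j .$$
The variable $z^k_j$ takes only the endpoint values $0$ and $2^kb$. As $\varphi$ is convex and non-decreasing, replacing the coordinates one at a time shows that $\mathbb E\varphi(\psi_A)\le\mathbb E\varphi(z^k)$.

In both vectors, the second moments of the coordinates sum to at most $(2^kb)^2B^4$. By the Efron–Stein inequality, $\varphi(\psi_A)$ and $\varphi(z^k)$ each have standard deviation at most $2^kbB^2$. So the mean of (10) is at most $2^{k+1}\Lambda B^4$. By (7), this case contributes at most $2\Lambda m/B$ in total.

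*Case 3: she is typical, and her value for $S$ is $z^k(S)$.* Then $S$ attains $\varphi(z^k)$, so
$$P(S)\le\varphi(z^{k+1})-2\varphi(z^k).$$
The right side is always non-negative, by convexity. We may therefore drop condition (i) and keep only (ii). Neither (ii) nor the law of $D$ depends on $k$, so we fix $D$ and sum over the ranks:
$$\sum_{k=1}^L\eta2^{-k}\bigl(\varphi(z^{k+1})-2\varphi(z^k)\bigr)\le\eta2^{-L}\varphi(z^{L+1}).$$

The coordinates of $z^{L+1}$ are at most $2\Lambda B^3\le B^4$. Under (ii), every unsold item of $D$ that is not exposed has $\tau_j=B^4$. Since $\varphi(\tau_D)=0$, it follows that $\varphi(z^{L+1})\le2^{L+1}b\,c(D\cap X)$. The set $D$ is independent of $c$ and $X$. By Lemma 5 and (7), this case contributes at most
$$n\cdot2\eta b\cdot\frac{B^4}{m}\cdot\frac mB\,(W+2B^{-7})=\frac{2\Lambda m}{L}(W+2B^{-7}).$$

Adding the hunters and the three cases proves the lemma for $L\ge L_0$. □

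**Theorem 3.** *For XOS buyers, and likewise for subadditive buyers, $g$ is attainable by posted-menu mechanisms if and only if it satisfies (2). The condition is necessary even if every valuation is a maximum of two additive functions.*

*Proof.* Sufficiency is Lemma 2. For necessity, suppose $g$ is attainable with constant $C$.

Put $L_s=5^sL_0$ and $B_s=2^{L_s}$. Fix any $K$ and take $m=B_K^{80}$. Run the phases $L_1,\dots,L_K$ in order, multiplying the valuations of phase $s$ by $B_s$. Let $W_s$ be the cost of phase $s$, averaged over the seller's coins.

Once $\theta_j(t)<5L_s=L_{s+1}$, item $j$ cannot count towards the cost of a later phase. Hence
$$\sum_sW_s\le1 .$$

Now stop the sequence after phase $s$. All non-zero coefficients are at least 1, so it is normalized unless $\mathrm{OPT}=0$. It has $r^*\le B_s^5=2^{L_{s+1}}$. By Lemma 6, the earlier phases yield expected revenue at most $m\sum_{i<s}B_i\le mB_s/L_s^2$. Thus (8) and Lemma 6 give
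$$\frac{mB_sL_s}{4C\,g(2^{L_{s+1}})}\le mB_s\left(\frac{32W_s\log L_s}{L_s}+\frac3{L_s^2}\right).$$
Rearranging and summing,
$$\sum_{s=1}^K\frac{L_s^2}{g(2^{L_{s+1}})\log L_s}\le4C\sum_{s=1}^K\left(32W_s+\frac3{L_s}\right)\le132\,C .$$
Since $K$ is arbitrary and $L_{s+1}=5L_s$, condition (6) holds, and hence so does (2). □

**Corollary 1.** *Suppose the seller is given $H$ with $H\le\mathrm{OPT}<2H$. Then the best competitive ratio is:*

- *(a) $\Theta(\log m)$ for universally truthful mechanisms and XOS buyers;*
- *(b) $O(\log m\log\log m)$ for mechanisms truthful in expectation and subadditive buyers;*
- *(c) $\Theta(\log^2m/\log\log m)$ for posted menus and XOS or subadditive buyers, even in uniformly random order.*

*Proof.* Rescale so that $H=m$. The sequence is then normalized and $r^*<2m$. The upper bounds in (a) and (b) follow from Theorems 1 and 2, with weights that are constant up to the largest possible index and then decay geometrically. The upper bound in (c) is the first part of the proof of Lemma 2.

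The lower bound in (a) is the standard equal-revenue example. Buyer $j$ wants only item $j$, at value $\min(2^{x_j},\sqrt m)$. A truthful mechanism earns at most 1 from her in expectation [14]. By Chebyshev's inequality, $\mathrm{OPT}$ is concentrated around its mean $\Theta(m\log m)$, so a fixed $H$ is valid with probability $1-o(1)$.

For (c), use one phase with $L=\lfloor(\log m)/80\rfloor$. Its buyers are exchangeable, so their order is uniformly random. Put $\alpha=\mathbb E\,a([m])=m(L/2+1)$. The total $a$-value of the items lying in some set $A$ has mean at least $\alpha/2$ and second moment at most $\alpha^2+mB^4\le2\alpha^2$. By the Paley–Zygmund inequality, $\mathrm{OPT}\ge mL/8$ with probability at least $1/32$.

On the other hand, $\mathrm{OPT}$ is at most $a([m])+h([m])$ plus the sum of $2^kb\,c(D)$ over all collectors. By (7), its mean is at most $\alpha+m/L^2+\Lambda m\le mL$. So $mL/8\le\mathrm{OPT}<64mL$ with probability at least $1/64$. One of nine fixed values of $H$ is therefore valid with probability at least $1/576$.

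Run with that value, a mechanism of ratio $\rho$ earns $\Omega(mL/\rho)$. Lemma 6 bounds its revenue by $O(m(\log L)/L)$, so $\rho=\Omega(L^2/\log L)$. □

## 4 Conclusion

The series that governs unbounded one-way trading also governs truthful selling to XOS buyers, provided the seller hears their bids. If he only posts bundle prices and observes purchases, a different series applies and the attainable ratios are roughly squared.

Two questions remain for subadditive buyers. We do not know whether the factor $g(\log2r^*)$ in Theorem 2 is necessary. Nor do we know whether a nearly logarithmic ratio is possible with universal truthfulness. It would also be useful to know how quickly the advantage of bids disappears as the number of copies of each item grows.
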